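# Public-Coin Interactive Proofs for General Distribution Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

Alice holds a few samples from an unknown distribution over $N$ elements. Bob, whom she does not trust, reports that the distribution has a certain property. Herman and Rothblum [FOCS 2024] showed that if the distance to the property can be approximated by uniform low-depth circuits, then Alice can check the report using $\widetilde O(N^{18/19})$ samples and $\widetilde O(N^{37/38})$ communication. In their protocol she must hide her samples inside her questions.

We show that Alice needs no secrets, and that she can use polynomially fewer resources. For the same properties we construct a tolerant, statistically sound, *public-coin* proof system whose sample complexity, communication and verification time are $\widetilde O(N^{4/5})$. More generally, for $N^{2/3+\Omega(1)}\le k\le N$, it uses $\widetilde O(k)$ communication and $\widetilde O(N^2/k^{3/2})$ samples. The honest prover runs in polynomial time and draws $\widetilde O(N^2/k)$ samples. The protocol handles a wider class of promise problems. For that class we prove, under the randomized Exponential Time Hypothesis, that the exponents are optimal for public-coin proofs along the entire tradeoff.

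## 1 Introduction

How much data does it take to check someone else's analysis of a distribution? Chiesa and Gur [CG18] formalized this question using interactive proofs. A verifier can sample from a distribution $D$ over $[N]$, and an untrusted prover claims that $D$ is close to a property. Herman and Rothblum [HR24] showed that, for a very general class of properties, the verifier's samples, its running time and the communication can all be sublinear in $N$.

Their verifier sends queries derived from its samples, and soundness rests on the prover not knowing which queries these are. In a *public-coin* protocol the verifier sends only random bits, and it can draw its samples after the conversation ends. The transcript then reveals nothing about the samples, and anyone who trusts the coins can check it against their own data. For languages, private coins can be removed generically [GS86]. For distributions they cannot [CG18]. This leads to our question:

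*Do general distribution properties have sublinear public-coin proofs, and what do such proofs cost?*

### 1.1 This Work: Public-Coin Proof Systems for General Properties

We consider the same properties as [HR24]. A property is *$\rho$-approximately decided* by a circuit family if, given an explicit distribution, the circuits determine its total variation distance from the property up to a gap $\rho$ (Definition 3.1).

**Theorem 1.1 (Main result: public-coin IPs for depth-bounded properties).** *Fix a constant $\eta>0$. Let $N^{-1/2}\le\rho<1$, and let $\mathcal P$ be $\rho$-approximately decided by logspace-uniform circuits of depth $d$ and size $S\ge N$. For every $k\in[N^{2/3+\eta},N]$ and all $\varepsilon_c,\varepsilon_f\in[0,1]$ with $\varepsilon_f-\varepsilon_c\ge7\rho$, there is a public-coin interactive proof with the following guarantees.*

- *Completeness: if $D$ is $\varepsilon_c$-close to $\mathcal P$, the honest prover convinces the verifier with probability $1-o(1)$.*
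- *Soundness: if $D$ is $\varepsilon_f$-far from $\mathcal P$, every prover convinces the verifier with probability $o(1)$.*
- *Efficient verification: the verifier draws*
$$s=\widetilde O\left(\frac{N^2}{k^{3/2}\rho^2}\right)$$
*samples and runs in time $\widetilde O(s+k+d)$. The parties exchange $\widetilde O(k+d)$ bits in $\widetilde O(d)$ rounds.*
- *Doubly-efficient prover: the honest prover draws $\widetilde O(N^2/(k\rho^2))$ samples and runs in time $\mathsf{poly}(S)$.*

Here $\widetilde O$ hides factors polylogarithmic in $S$. For $\mathsf{NC}$ properties and constant $\rho$, the choice $k=N^{4/5}$ makes the verifier's samples, its time and the communication all $\widetilde O(N^{4/5})$.

**Optimality.** The protocol needs less than a distance approximator. Completeness only requires a circuit $C$ that accepts every *pointwise* approximation of $D$. Soundness requires that $C$ reject everything close to $D$. We call the resulting promise problem $\Pi(C,\rho)$ (Definition 3.3), and we prove the bounds above for all such problems (Proposition 6.1). In this generality the tradeoff is tight.

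**Theorem 1.2 (Lower bound).** *Assume the randomized Exponential Time Hypothesis. There are a logspace-uniform $\mathsf{NC}$ family $C$ and a constant $\rho>0$ such that, for all constants $a,b\in(0,1)$ with*
$$2a+3b<4,$$
*the problem $\Pi(C,\rho)$ has no public-coin proof system with a polynomial-time verifier, $N^a$ samples and $N^b$ communication. This holds for any number of rounds, even with an unbounded honest prover.*

Conversely, if $a,b<1$ and $2a+3b>4$, then Proposition 6.1 gives a protocol. We do not prove the lower bound for the narrower class of approximately decidable properties, and it says nothing about private coins.

**Comparison to known results.** The table lists statistically sound protocols for general $\mathsf{NC}$ properties, for constant $\rho$ and without logarithmic factors.

| Protocol | Coins | Samples | Communication |
|---|---|---|---|
| [CG18] | single message | $N^{1/2}$ | $N$ |
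| [HR24] | private | $N^{18/19}\approx N^{0.947}$ | $N^{37/38}\approx N^{0.974}$ |
| Theorem 1.1 | public | $N^{41/76}\approx N^{0.539}$ | $N^{37/38}$ |
| Theorem 1.1 | public | $N^{4/5}$ | $N^{4/5}$ |
| Theorem 1.1 | public | $N^{18/19}$ | $N^{40/57}\approx N^{0.702}$ |

Herman and Rothblum observe that an optimal version of their main subprotocol would give $N^{5/6}$ samples and $N^{11/12}$ communication. Theorem 1.1 improves on these bounds too. Its communication exponent can approach $2/3$ while the sample complexity stays polynomially sublinear. To our knowledge, no public-coin protocol for this class was known with sublinear samples and communication.

In two respects we do not match the statement of [HR24, Theorem 1.1]. Our round complexity has an extra polylogarithmic factor. Also, that theorem states a quasi-linear sample complexity for the honest prover, whereas ours is $\widetilde O(N^{6/5})$ at $k=N^{4/5}$ and $\widetilde O(N^{39/38})$ at their communication. (Their proof runs the protocol of [HR23] with accuracy $\sigma=N^{-\Omega(1)}$, for which they quote a prover cost of $\widetilde O(N\,\mathsf{poly}(1/\sigma))$. We do not see how to obtain a quasi-linear bound from this.)

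**An application to private verification.** Du, Dwork, Tankala and Zhang [DDTZ26, Theorem 3.5] show that a public-coin protocol with error $1/6$ can be made $\epsilon$-differentially private with respect to the verifier's samples. The new protocol has error $1/3$, the same communication, and $\lceil6/\epsilon\rceil$ times as many samples. This gives:

**Corollary 1.3.** *For $\epsilon\in(0,1]$, every property in Theorem 1.1 has an $\epsilon$-differentially private proof system with $\widetilde O(N^2/(\epsilon k^{3/2}\rho^2))$ samples and $\widetilde O(k+d)$ communication.*

### 1.2 Further Related Work

Label-invariant properties have private-coin proofs of cost $\widetilde O(\sqrt N)$ [HR22, HR23] and public-coin proofs of cost $\widetilde O(N^{2/3})$ [Her24]. General properties have $\widetilde O(\sqrt N)$ arguments [HR25], which use collision-resistant hashing and are sound only against efficient provers. Other recent works study provers with sublinear sample complexity [GR25], conditional sampling [BBCS25], and multiple provers [CPS+26].

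We take from [HR24] the plan of representing $D$ by a string and applying interactive proofs of proximity [RVW13, RR20]. Checksums were used to pin down a string near a canonical one in [RRR16]. Our estimator is a $\chi^2$-type statistic in the style of [CDVV14, ADK15], and one test uses threshold sampling [DLT05].

The honest prover uses polar codes [Ari09] as quantizers, following [KU10, BLK12]. Near-optimal polarization with large kernels is due to [FHMV17, GRY20, WD21]. Appendix A rederives the form we need, and we claim no novelty for it.

The lower bound follows Kalai and Rothblum [KR15] in letting the prover pretend to hold a nearby input that contains a hidden witness. It also uses masking by heavy elements [BFR+00], moment matching [RRSS09], and strong data processing [AG76] as applied to correlation estimation in [HLPS19].

## 2 Technical Overview of Theorem 1.1

The prover encodes $D$ as a string $y$ and sends a short commitment to it. The verifier's ability to sample from $D$ makes this commitment *statistically* binding, although it is much shorter than $y$. The verifier then checks that the committed string satisfies the circuit and describes a distribution close to $D$. This section is informal.

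### 2.1 Warm-up I: A Single Block

Suppose that $\theta_i=ND_i=\Theta(1)$ for all $i$. Let $y$ be $\theta$ plus Gaussian noise on a fine grid. The *cost* of $y$ on a block $B$ of $b$ coordinates is $\|y_B-\theta_B\|_2^2$. A verifier with $N/u$ samples who is shown $y_B$ can estimate this cost within about $u\sqrt b$, without sending anything.

Gaussian noise has a useful feature: allowing the cost to exceed its typical value by $x$ multiplies the number of allowed strings by only $2^{O(x)}$. We require $y_B$ to lie in a randomly shifted code that is barely dense enough to contain a string of typical cost. Then only $2^{O(u\sqrt b)}$ strings pass the verifier's test, and a hash of $O(u\sqrt b)$ bits selects at most one of them.

### 2.2 Warm-up II: From Blocks to the Whole String

The prover sends the hashes of all blocks of length $k$. The verifier can read only a few such blocks, so the prover could still cheat on a small fraction of them.

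We therefore use nested blocks of all scales. Shorter blocks have longer hashes in total, and for these the prover sends only a syndrome. A proof of proximity turns a false claim about the hashes at one scale into a false claim about the hashes at the next larger scale, unless the prover exhibits a block that fails the test. At the largest scale the verifier knows all the hashes and catches the false claim.

### 2.3 Towards General Distributions

The probabilities of a general distribution have many scales, and a public-coin verifier cannot ask for the scales of its samples. We let $y_i$ specify, on a logarithmic grid, a guess $w_i$ for the inverse of the probability $p_i$, and charge a cost proportional to $(w_ip_i-1)^2$. This cost is quadratic in $p_i$, so it can be estimated from collisions. It is also scale invariant, so a single code works for every distribution. Polar codes supply the nested structure and a polynomial-time prover.

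**Complexity.** The hashes of the $N/k$ longest blocks take about $Nu/\sqrt k$ bits. Setting this equal to $k$ gives $u=k^{3/2}/N$, and hence $N/u=N^2/k^{3/2}$ samples.

**Organization of Paper.** Section 3 contains definitions. Section 4 builds the commitment, Section 5 the representation, and Section 6 the full protocol. Section 7 proves the lower bound. Appendix A constructs the codes.

## 3 Preliminaries

Logarithms are in base 2, $N$ is sufficiently large, and "w.h.p." means with probability $1-o(1)$. All circuit families are logspace uniform. Numerical parameters have $O(\log N)$ bits and are additional inputs to all circuits. Real numbers are computed to a sufficiently small inverse-polynomial precision, which the slack in our comparisons absorbs.

**Definition 3.1 (Approximate decision [HR24]).** A circuit family *$\rho$-approximately decides* $\mathcal P$ if the following holds. Given a distribution with $O(\log N)$-bit probabilities and thresholds $\delta_f\ge\delta_c+\rho$, it accepts if the distribution is $\delta_c$-close to $\mathcal P$ in total variation distance, and rejects if it is $\delta_f$-far.

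**Definition 3.2 (Public-coin proof system [CG18]).** The parties exchange messages of predetermined lengths, and the verifier's messages are uniformly random strings. The verifier then samples from $D$ and decides. It must accept YES instances with probability at least $2/3$ against the honest prover, and NO instances with probability at most $1/3$ against every prover. Cheating provers are unbounded and know $D$. Communication counts the messages of both parties.

**Definition 3.3 (The problem $\Pi(C,\rho)$).** Let $C$ take vectors $Q\in[0,4]^N$ whose entries are multiples of $2^{-\lceil2\log N\rceil}$.

- $D$ is a YES instance if $C$ accepts every $Q$ with $|Q_i-D_i|\le\rho(D_i+1/N)$ for all $i$.
- $D$ is a NO instance if $C$ rejects every $Q$ with $\|Q-D\|_1\le\rho$.

**Claim 3.4.** *In the setting of Theorem 1.1 there is a family $C$, of depth $d+\mathsf{polylog}(N)$ and size $\mathsf{poly}(S)$, for which $\varepsilon_c$-close distributions are YES instances of $\Pi(C,\rho)$ and $\varepsilon_f$-far distributions are NO instances.*

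*Proof.* The circuit normalizes $Q$, rounds it within total variation distance $\rho$, and runs the decider with thresholds $\varepsilon_c+3\rho$ and $\varepsilon_f-3\rho$. Every $Q$ mentioned in Definition 3.3 has $\|Q-D\|_1\le2\rho$. So the decider's input is within total variation distance $3\rho$ of $D$. ∎

**Theorem 3.5 ([GKR15]; see also [Gol18]).** *For circuits $C$ of depth $d$ and size $S$ there is a public-coin protocol whose communication, round count and verifier time are $\widetilde O(d)$, and whose prover time is $\mathsf{poly}(S)$. The verifier does not read the input $y$. It either rejects or outputs a claim of length $\mathsf{polylog}(S)$ about the low-degree extension of $y$, which can be checked in $\mathsf{NC}$ given $y$. If $C(y)=1$, the honest prover always produces a true claim. If $C(y)=0$, every prover produces a true claim with probability at most $1/N$.*

**Hashing and syndromes.** A random Toeplitz matrix gives a universal hash function from $n$ bits to $n'$ bits. Its description length and evaluation time are $\widetilde O(n+n')$.

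For $W\in\{0,1\}^M$, let $\mathsf{syn}(W)=(\sum_iW_i\alpha_i^t)_{t=1}^{2k}$, where the $\alpha_i$ are fixed distinct nonzero elements of a binary field of size $\mathsf{poly}(M)$. This map is in $\mathsf{NC}$ and has $O(k\log M)$ output bits. By the Vandermonde determinant, distinct strings with the same syndrome differ in more than $2k$ positions.

**Standing parameters.** In Sections 4–6, $\ell$ is the constant power of two given by Lemma 5.2. We round $k$ down to a power $\ell^L$. We pad the domain with elements of probability zero, which $C$ ignores, so that $k$ divides $N$. This at most doubles $N$ and preserves YES and NO instances. Put
$$u=k^{3/2}/N,\qquad\text{so that}\qquad N^\eta\le u\le\sqrt k .$$
For $0\le j\le L$, the *level-$j$ blocks* are the consecutive intervals of length $\ell^j$ that partition $[N]$.

## 4 Interactive Proofs of Proximity (IPPs)

### 4.1 IPPs with a Long Explicit Input

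**Theorem 4.1 ([RR20]).** *Every $\mathsf{NC}$ pair language with an $n$-bit implicit input and a $\mathsf{polylog}(n)$-bit explicit input has, for every $k\le n$, a public-coin IPP with perfect completeness that rejects with probability at least $1/2$ any implicit input at Hamming distance more than $k$ from the language. Up to $\mathsf{polylog}(n)$ factors, it has $O(1)$ rounds, communication $k$, query complexity $n/k$ and verifier time $k+n/k$. The prover runs in polynomial time. The queries are nonadaptive and are made after the interaction.*

We let the verifier end by sending the coins that select its queries, so the transcript determines them.

**Lemma 4.2.** *Let $\Psi(I,W)$ be an $\mathsf{NC}$ predicate. Suppose that $W$ is an implicit input of length $M\in[k,\mathsf{poly}(N)]$, and that $I$ is an explicit input of length $\widetilde O(M)$. There is a protocol as in Theorem 4.1 with communication $\widetilde O(k)$, query complexity $\widetilde O(M/k)$ and verifier time $\widetilde O(k+M/k+|I|)$. The honest prover always succeeds if $\Psi(I,W)=1$. If $\Psi(I,W')=0$ for all $W'$ within distance $k$ of $W$, every prover succeeds with probability at most $1/N$.*

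*Proof.* Let $E$ be a Reed–Solomon encoding of length $\widetilde O(|I|+k)$ and distance more than $k$. Apply Theorem 4.1 to the $\mathsf{NC}$ language $\{(W,E(I)):\Psi(I,W)=1\}$, with only the lengths and $k$ as explicit input. The verifier computes $E(I)$ in quasi-linear time and answers the queries to that part itself. A member of the language within distance $k$ of $(W,E(I))$ must contain the same codeword $E(I)$, so soundness carries over. Repeat $O(\log N)$ times. ∎

### 4.2 A Protocol for Committing to a String

Let $\Sigma=\{0,1\}^m$ with $m=O(\log N)$. A *list system* assigns to each block $B$ a set $\Lambda_B\subseteq\Sigma^B$ of size at most $2^{5u\sqrt{|B|}}$. The lists are fixed before the protocol starts and appear only in its analysis.

> **Protocol 4.3: Commit and open.** The prover holds $y\in\Sigma^N$.
>
> **Commit phase.**
>
> 1. V: for $1\le j\le L$, send a universal hash function $h_j$ from $\Sigma^{\ell^j}$ to $\lceil11u\ell^{j/2}\rceil$ bits. Let $h_0$ be the identity. Let $W_j(y)$ be the concatenation of $h_j(y_B)$ over all level-$j$ blocks $B$.
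> 2. P: send $W_L(y)$, and send $\mathsf{syn}(W_j(y))$ for each $j<L$.
>
> **Opening phase.** The input is a *level-0 claim* "$\Psi(I,W_0)=1$", where $\Psi$ is a fixed $\mathsf{NC}$ predicate and $|I|=\widetilde O(k)$. For $j=0,\dots,L-1$:
>
> 1. V–P: run Lemma 4.2 on the statement "$W_j$ has the committed syndrome and satisfies the level-$j$ claim".
> 2. P: each query lies in the hash of some level-$j$ block. For each level-$(j+1)$ block $B$ containing such a block, send its contents $\tilde y_B$. We call $B$ *opened*.
> 3. V: compute the answers to the queries from the opened blocks, and reject if the IPP rejects. The level-$(j+1)$ claim is that, for each $B$ opened in this iteration, the part of $W_{j+1}$ belonging to $B$ equals $h_{j+1}(\tilde y_B)$.
>
> Finally, V rejects unless the committed $W_L$ satisfies the level-$L$ claim.

**Lemma 4.4.** *Protocol 4.3 is public-coin. It has $\widetilde O(1)$ rounds, communication and verifier time $\widetilde O(k)$, and a polynomial-time prover. Moreover:*

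1. **Completeness.** *If the prover is honest and $\Psi(I,y)=1$, then the verifier does not reject, and $\tilde y_B=y_B$ for all opened blocks.*
2. **Binding.** *Fix a list system. The lists and the transcript of the commit phase determine a string $y^*\in\Sigma^N$ with the following property. For every prover, the probability is $o(1)$ that $\Psi(I,y^*)=0$, the verifier does not reject, and $\tilde y_B\in\Lambda_B$ for all opened blocks. Here $I$ may depend on everything that precedes the opening phase.*

*Proof.* Completeness is immediate.

*Complexity.* The length $M_j$ of $W_j$ satisfies $k\le M_j=O(k\sqrt{k/\ell^j})$, because $Nu=k^{3/2}$ and $m\le u$. A claim at level $j\ge1$ mentions each block at most once. So at every level the explicit input has length $\widetilde O(M_j)$, with a polylogarithmic factor that does not grow with $j$.

Hence iteration $j$ opens $\widetilde O(\sqrt{k/\ell^j})$ blocks. Each has $\widetilde O(\ell^j)$ bits and a hash of $O(u\ell^{j/2})$ bits. The totals are $\widetilde O(\sqrt{k\ell^j})$ and $\widetilde O(u\sqrt k)$, and both are $\widetilde O(k)$. This bounds the communication, the length of the next claim and the verifier's time in each of the $O(\log N)$ iterations.

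*Binding.* For $B$ of level $j\ge1$, the function $h_j$ fails to be injective on $\Lambda_B$ with probability at most $|\Lambda_B|^22^{-11u\sqrt{|B|}}\le2^{-u}$. There are at most $2N$ blocks, so w.h.p. injectivity holds for all of them. Assume that it does.

Let $W_L^*$ be the string the prover sent. For $j=L-1,\dots,0$, define:

- $y^{(j+1)}\in\Sigma^N$: on each level-$(j+1)$ block $B$, the first element of $\Lambda_B$ whose hash agrees with $W^*_{j+1}$, or zeros if there is none;
- $V_j=W_j(y^{(j+1)})$;
- $W_j^*$: the unique string within distance $k$ of $V_j$ that has the committed syndrome, or zeros if there is none.

Set $y^*=W_0^*$. All these strings are fixed before the opening phase.

Suppose that the level-$j$ claim is false for $W_j^*$. Then no string within distance $k$ of $V_j$ satisfies the statement of iteration $j$. So, except with probability $1/N$, the IPP would reject if its queries were answered from $V_j$.

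If the verifier does not reject, some opened block must therefore have $\tilde y_B\ne y_B^{(j+1)}$. If also $\tilde y_B\in\Lambda_B$, then injectivity implies that $h_{j+1}(\tilde y_B)$ disagrees with $W^*_{j+1}$. Thus the level-$(j+1)$ claim is false for $W_{j+1}^*$. By induction, except with probability $L/N$, the level-$L$ claim is false for $W_L^*$ and the verifier rejects. ∎

## 5 Representation

We now define the honest prover's string and the list system. We work with $p_i=(D_i+1/N)/2$. One sample from $D$ yields one sample from $p$.

**Construction 5.1 (Grid, cost and noise).** Let $\sigma=\rho/\log^2N$. Choose $q=2^m$ so that $\gamma=\lceil\log 8N\rceil/q$ lies in $(\sigma/(2\sqrt N),\sigma/\sqrt N]$. Identify $\Sigma$ with $\mathbb Z_q=\{0,\dots,q-1\}$. A symbol $x$ stands for the inverse probability
$$w(x)=2^{x\gamma-1}\in[1/2,8N).$$
The *cost* of $y_B\in\Sigma^B$ is
$$c(y_B)=\sigma^{-2}\sum_{i\in B}\bigl(w(y_i)p_i-1\bigr)^2 .$$
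For an integer $e$, let $\kappa(e)=(2^{e\gamma}-1)^2/\sigma^2$, and let $\mathcal E=\{e:\kappa(e)\le\log^2N\}$. The *noise distribution* on $\mathcal E$ is $\nu(e)=2^{-\kappa(e)}/\mathcal Z$, where $\mathcal Z$ is the normalizing constant. Write $\bar\kappa=\mathbb E_\nu[\kappa]\le\log^2N$. The entropy of $\nu$ is $H=\log\mathcal Z+\bar\kappa$.

Every integer $e\in[-\sqrt N,0]$ has $\kappa(e)\le1$, so $\mathcal Z\ge\sqrt N/2$. The set $\mathcal E$ is an interval of $O(\sigma\log N/\gamma)=O(\sqrt N\log N)$ integers, and this is less than $q$. So we may view $\nu$ as a distribution on $\mathbb Z_q$, and the verifier can compute $H$ and $\bar\kappa$ in time $\widetilde O(\sqrt N)$.

The next lemma is proved in Appendix A.

**Lemma 5.2 (Nested codes).** *For every $\eta>0$ there is a power of two $\ell$ for which the following holds. There is a class of codes with $\widetilde O(k)$-bit descriptions. A code specifies integers $r_0,\dots,r_L$ and, for each level-$j$ block $B\subseteq[k]$, a set $K_B\subseteq\mathbb Z_q^B$ of density $2^{-r_j}$. In time $\widetilde O(k)$ one can validate a description and compute the $r_j$, after which testing membership in $K_B$ takes time $\widetilde O(|B|)$.*

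*Given $\nu$, there are randomized $\mathsf{poly}(N)$-time algorithms $\mathsf{Gen}$, which outputs a code, and $\mathsf{Round}$, which uses that code to map $T\in\mathbb Z_q^k$ to some $X\in\mathbb Z_q^k$ with $X_B\in K_B$ for all $B$. Conditioned on an event of probability $1-o(1)$ over the coins of $\mathsf{Gen}$:*

1. *$r_j\ge H\ell^j-\frac12N^\eta\ell^{j/2}$ for all $j$.*
2. *If $T$ is uniform and independent of $\mathsf{Gen}$, then $\mathsf{Round}(T)-T$ is within total variation distance $N^{-2}$ of $\nu^{\otimes k}$.*

Call a code *thin* if $r_j\ge H\ell^j-u\ell^{j/2}$ for all $j$.

**Construction 5.3 (Representation and lists).** Fix a code and choose a uniform shift $\Delta\in\mathbb Z_q^k$. Extend the shift and the sets $K_B$ to $[N]$ with period $k$. A string $y_B$ is *legal* if $y_B+\Delta_B\in K_B$.

Let $\xi=\sigma\sqrt{k/N}/\log N$. The honest prover computes the empirical distribution $\hat p$ of $O(N\log N/\xi^2)=\widetilde O(N^2/(k\rho^2))$ samples from $p$. It lets $t_i$ be the integer nearest to $(1-\log\hat p_i)/\gamma$. On each level-$L$ block $B$ it sets
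$$y_B=\mathsf{Round}(t_B+\Delta)-\Delta .$$

A block $B$ of length $b$ is *long* if $u\sqrt b\le mb$. For long blocks define
$$\Lambda_B=\{y_B\text{ legal}:\ c(y_B)\le\bar\kappa b+3u\sqrt b\}.$$
For all other blocks let $\Lambda_B=\Sigma^B$.

The full protocol uses three facts about this construction.

**Proposition 5.4 (Short lists).** *For every $D$ and every thin code, w.h.p. over $\Delta$ the sets $\Lambda_B$ form a list system.*

**Proposition 5.5 (The honest string).** *If the code is drawn by $\mathsf{Gen}$, then w.h.p. the honest string satisfies $|w(y_i)p_i-1|\le2\sigma\log N$ for all $i$, and its restriction to every block of length $b$ is legal and has cost at most $\bar\kappa b+u\sqrt b$.*

**Proposition 5.6 (Estimating costs).** *Let $J\subseteq[N]$. For $i\in J$, let $w_i>0$ and $\omega_i\ge1$ satisfy $\omega_iw_i\le8N$. Put*
$$c=\sigma^{-2}\sum_{i\in J}\omega_i(w_ip_i-1)^2,\qquad \mathsf{err}(c)=\frac{u}{\log^2N}\sqrt{|J|+c}.$$
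*From $\widetilde O(N/(u\rho^2))$ samples one can compute $\hat c\in\mathbb R\cup\{\infty\}$ such that, with probability at least $1-N^{-2}$:*

1. *$\hat c\ge c-\mathsf{err}(c)$.*
2. *If $w_ip_i\le2$ for all $i\in J$, then $\hat c\le c+\mathsf{err}(c)$.*

*The sampling does not depend on $(J,w,\omega)$. Once the samples are sorted, computing $\hat c$ takes time $\widetilde O(|J|)$.*

### 5.1 Proofs of the Propositions in Section 5

We use the standard error bound for Riemann sums. If $F$ has compact support and total variation $V$, then for every real $x_0$,
$$\Bigl|\sum_{e\in\mathbb Z}F(x_0+e\gamma)-\frac1\gamma\int F\Bigr|\le V.\tag{1}$$
Let $\psi(x)=2^{-(2^x-1)^2/\sigma^2}$ when $|2^x-1|\le\sigma\log N$, and let $\psi(x)=0$ otherwise. Then $\mathcal Z=\sum_e\psi(e\gamma)$.

*Proof of Proposition 5.4.* A block that is not long has $|\Lambda_B|=2^{mb}<2^{u\sqrt b}$, so consider a long block. The function $\psi$ is unimodal and has total variation 2. Applying (1) twice gives, for every $i$,
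$$\sum_{x\in\Sigma}2^{-(w(x)p_i-1)^2/\sigma^2}\le\mathcal Z+4+q2^{-\log^2N}\le\mathcal Z+5 .$$
Hence $\sum_{y_B}2^{-c(y_B)}\le(\mathcal Z+5)^b\le\mathcal Z^b2^{15\sqrt b}$, using $\mathcal Z\ge\sqrt N/2$ and $b\le N$. It follows that at most $2^{Hb+(3u+15)\sqrt b}$ strings meet the cost bound in the definition of $\Lambda_B$.

By thinness, each of them is legal with probability at most $2^{-Hb+u\sqrt b}$ over $\Delta$. So $\mathbb E|\Lambda_B|\le2^{(4u+15)\sqrt b}$. By Markov's inequality, $|\Lambda_B|>2^{5u\sqrt b}$ with probability at most $2^{15-u}$. Take a union bound over the blocks. ∎

*Proof of Proposition 5.5.* Legality follows from Lemma 5.2. Since $p_i\ge1/(2N)$, a Chernoff bound gives $|\hat p_i/p_i-1|\le\xi$ for all $i$ w.h.p. Fix such a $\hat p$. As $\gamma=o(\xi)$, we have $w(t_i)p_i=1+\xi_i$ with $|\xi_i|\le2\xi$.

Condition on the event of Lemma 5.2. On each level-$L$ block, $t_B+\Delta$ is uniform. So within that block, at a price of $N^{-2}$ in probability, we may assume that $y_i=t_i+e_i$ with independent $e_i\sim\nu$. Summed over the blocks, the price is at most $1/N$.

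Write $a_i=2^{e_i\gamma}-1$, so $|a_i|\le\sigma\log N=o(1)$. The number $2^{(t_i+e_i)\gamma-1}=(1+a_i)(1+\xi_i)/p_i$ lies in $(1/2,4N)$, so $t_i+e_i$ does not wrap around modulo $q$. Therefore
$$w(y_i)p_i-1=a_i+\xi_i(1+a_i),$$
which is at most $2\sigma\log N$ in absolute value.

Next consider $F(x)=(2^x-1)2^x\psi(x)$. The substitution $a=2^x-1$ turns $\int F$ into the integral of an odd function over a symmetric interval, so $\int F=0$. The total variation of $F$ is $O(\sigma)$. By (1), $|\mathbb E[a_i(1+a_i)]|=O(\sigma/\mathcal Z)=O(\sigma/\sqrt N)$. The expected cost of coordinate $i$ is thus
$$\bar\kappa+O\Bigl(\frac{\xi}{\sigma\sqrt N}\Bigr)+O\Bigl(\frac{\xi^2}{\sigma^2}\Bigr)=\bar\kappa+o(k/N).$$

For $b\le k$ we have $bk/N\le u\sqrt b$. So a block of length $b$ has expected cost at most $\bar\kappa b+u\sqrt b/2$. Its cost is a sum of independent terms in $[0,4\log^2N]$. By Hoeffding's inequality, it exceeds $\bar\kappa b+u\sqrt b$ with probability $\exp(-\Omega(u^2/\log^4N))$. Take a union bound over the blocks. ∎

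*Proof of Proposition 5.6.* Let $s_0=N\log^3N/(u\sigma^2)$. Two samples of Poisson size give independent counts $Z_i,Z_i'\sim\mathrm{Poi}(s_0p_i)$. Capping the sample sizes at $2s_0$ changes all probabilities by $o(1)$. Let $\tau_i=4s_0/w_i+\log^2N$. Output $\infty$ if $Z_i>\tau_i$ for some $i\in J$. Otherwise output
$$Y=\sigma^{-2}\sum_{i\in J}\omega_i\Bigl(\frac{w_iZ_i}{s_0}-1\Bigr)\Bigl(\frac{w_iZ'_i}{s_0}-1\Bigr).$$

If all $w_ip_i\le2$, then $s_0p_i\le\tau_i/2$ for all $i\in J$, and w.h.p. the output is finite. If some $s_0p_i>2\tau_i$, then w.h.p. the output is $\infty$, and Item 2 does not apply. It remains to show that $|Y-c|\le\mathsf{err}(c)$ w.h.p. when $s_0p_i\le2\tau_i$ for all $i\in J$.

Let $a_i=w_ip_i-1$, $v_i=w_i^2p_i/s_0$ and $\beta=8N/s_0$. Then $\mathbb EY=c$ and
$$\mathrm{Var}\,Y=\sigma^{-4}\sum_{i\in J}\omega_i^2(v_i^2+2v_ia_i^2).$$
We have $\omega_iv_i\le\beta(1+a_i)$. Our assumption also gives $\omega_iv_i\le8\beta+2\beta^2\log^2N$. Use the first bound on the first term and the second bound on the second term:
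$$\mathrm{Var}\,Y\le\frac{2\beta^2(|J|+c)+2\sigma^2c\,(8\beta+2\beta^2\log^2N)}{\sigma^4}=O\Bigl(\frac{u^2(|J|+c)}{\log^6N}\Bigr).$$
The last step uses $\beta/\sigma^2=8u/\log^3N\ge1$ and $\sigma\log N\le1$. Chebyshev's inequality now applies.

Both items are one-sided bounds, so taking the median of $O(\log N)$ independent runs reduces the failure probability to $N^{-2}$. ∎

## 6 Full Protocol

Theorem 1.1 follows from Claim 3.4 and the next proposition.

**Proposition 6.1.** *Let $C$ have depth $d$ and size $S\ge N$, and let $\eta,\rho,k$ be as in Theorem 1.1. Protocol 6.2 is a public-coin proof system for $\Pi(C,\rho)$ with error $o(1)$ and with the complexities stated in Theorem 1.1.*

For $y\in\Sigma^N$ write $w_i=w(y_i)$. We need two more definitions.

**The circuit $C'$.** On input $y$, it computes a vector $Q$ with each $Q_i$ within $\rho/(4N)$ of $\max\{0,2/w_i-1/N\}$. It also runs a mass check, which passes if $|\sum_i1/w_i-1|\le\rho/16$ and fails if this quantity exceeds $\rho/8$. It accepts if the mass check passes and $C(Q)=1$. Its depth is $d+\mathsf{polylog}(N)$.

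**The weighted subset.** Block costs give equal weight to all coordinates, so they do not control errors on a few heavy elements. We test those separately. Let $\hat w_i$ be $w_i$ rounded down to a power of two. Let $g$ be a pairwise independent function from $[N]$ to the multiples of $2^{-\lceil\log8N\rceil}$ in $[0,1)$. Define
$$J(y,g)=\{i:g(i)<k/\hat w_i\},\qquad\omega_i=\max\{1,k/\hat w_i\}.$$
Then $\omega_iw_i\le8N$. For fixed $y$ and fixed $x_i\in[0,1]$, the sum $A=\sum_{i\in J(y,g)}\omega_ix_i$ satisfies
$$\mathbb EA=k\sum_ix_i/\hat w_i,\qquad\mathrm{Var}\,A\le\mathbb EA.\tag{2}$$
The variance bound holds because the terms with $\omega_i>1$ are deterministic, and the others are pairwise independent and lie in $[0,1]$.

> **Protocol 6.2: Public-coin verification of $\Pi(C,\rho)$.**
>
> 1. P: send a code drawn by $\mathsf{Gen}$. V: reject unless it is valid and $r_j\ge H\ell^j-\frac34u\ell^{j/2}$ for all $j$. Send a uniform shift $\Delta$.
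> 2. P: compute $y$ as in Construction 5.3. V–P: run the commit phase of Protocol 4.3.
> 3. V: send $g$. P: send $J=J(y,g)$ and $(y_i)_{i\in J}$. V: reject if $\sum_{i\in J}\omega_i>5k$. In particular, at most $5k$ entries are sent.
> 4. V–P: run Theorem 3.5 on $C'$, obtaining a claim about $y$.
> 5. V–P: run the opening phase on the statement that $y$ satisfies the claim of Step 4 and that the prover's message in Step 3 is the correct one for $y$ and $g$.
> 6. V: draw the samples of Proposition 5.6. Accept if both of the following tests pass.
>    - (a) Every opened long block $\tilde y_B$, of length $b$, is legal and has estimated cost at most $\bar\kappa b+2u\sqrt b$. Here all weights are 1.
>    - (b) The estimated cost of $(J,w,\omega)$ from Step 3 is at most $k\log^3N$.

The samples are independent of the transcript, and at most $2N+1$ estimates are made. So w.h.p. all the estimates satisfy Proposition 5.6, and we assume this from now on.

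**Claim 6.3.** *A long block with the properties in Proposition 5.5 passes test (a). A block $\tilde y_B\notin\Lambda_B$ fails it.*

*Proof.* Let $c_0=\bar\kappa b+3u\sqrt b$. A long block has $u\le m\sqrt b$. Hence $c_0=O(b\log^2N)$ and $\mathsf{err}(c_0)\le u\sqrt b/2$. Also $c-\mathsf{err}(c)$ is increasing, since the derivative of $\mathsf{err}$ is at most $m/(2\log^2N)<1$.

An honest block therefore has $\hat c\le\bar\kappa b+1.5u\sqrt b$. A block outside its list must be long. It is either illegal or has $c>c_0$, and in the second case $\hat c\ge\bar\kappa b+2.5u\sqrt b$. ∎

**Claim 6.4.** *Let $D$ be a NO instance, and fix $y$ with $C'(y)=1$. W.h.p. over $g$, if the prover sends the correct message for $y$ in Step 3, then the verifier rejects in Step 3 or in test (b).*

*Proof.* Since $C(Q)=1$, we have $\|Q-D\|_1>\rho$, and so $\sum_i|1/w_i-p_i|>3\rho/8$. Together with the mass check, this gives $\sum_i\max\{0,1/w_i-p_i\}\ge\rho/8$.

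Apply (2) with $x_i=\max\{0,1-w_ip_i\}$. Then $\mathbb EA\ge k\rho/8$, which tends to infinity. By Chebyshev's inequality, $A\ge k\rho/16$ w.h.p. If Step 3 passes, the Cauchy–Schwarz inequality gives
$$c\ge\frac{A^2}{\sigma^2\sum_{i\in J}\omega_i}\ge\frac{k\log^4N}{1280}.$$
Since $\mathsf{err}(c)\le\sqrt{k(5k+c)}\le c/2$, test (b) fails. ∎

*Proof of Proposition 6.1.* **Completeness.** Step 1 passes w.h.p. by Lemma 5.2. Assume the conclusion of Proposition 5.5. Then $|1/w_i-p_i|\le3\rho p_i/\log N$ for all $i$. So the mass check passes and $|Q_i-D_i|\le\rho(D_i+1/N)$. Hence $C'(y)=1$, and Steps 4 and 5 pass.

By (2) with all $x_i=1$, the sum $\sum_{i\in J}\omega_i$ has mean at most $3k$, so Step 3 passes w.h.p. The weighted cost is then at most $20k\log^2N$, and its estimation error is at most $k$. So test (b) passes. Test (a) passes by Claim 6.3.

**Soundness.** If Step 1 passes, the code is thin, and it was fixed before $\Delta$. By Proposition 5.4, w.h.p. the sets $\Lambda_B$ form a list system. They are fixed before the commit phase. Let $y^*$ be the string given by Lemma 4.4, which is fixed before Step 3.

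Suppose that the statement of Step 5 is false for $y^*$. By Lemma 4.4, except with probability $o(1)$, either the verifier rejects or some opened block is outside its list. In the second case test (a) fails by Claim 6.3.

Suppose instead that the statement is true for $y^*$. If $C'(y^*)=0$, this happens with probability at most $1/N$ by Theorem 3.5. If $C'(y^*)=1$, then Claim 6.4 shows that the verifier accepts in this case with probability $o(1)$.

**Complexity.**

- *Samples.* The verifier samples only in Step 6. It takes $\widetilde O(N/(u\rho^2))=\widetilde O(N^2/(k^{3/2}\rho^2))$ samples.
- *Communication and verifier time.* Step 4 costs $\widetilde O(d)$. Every other step costs $\widetilde O(k)$, apart from drawing and sorting the samples.
- *Rounds and coins.* There are $\widetilde O(d)$ rounds. All the verifier's messages are uniformly random strings, and all rejections can be postponed to the end.
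- *Prover.* It samples only in Construction 5.3, and each of its steps takes time $\mathsf{poly}(S)$. ∎

## 7 A Matching Lower Bound

We prove Theorem 1.2. The notation here is independent of Sections 4–6. By the sparsification lemma [IPZ01], the randomized Exponential Time Hypothesis rules out a randomized $2^{o(\lambda)}$-time algorithm for satisfiability of 3-CNF formulas with $\lambda$ variables and at most $\lambda$ clauses.

We hide a satisfying assignment in a distribution and then erase it with a small perturbation. A protocol that is too cheap cannot notice the perturbation. Computing the value of that protocol on the perturbed distribution then decides satisfiability.

### 7.1 The Hard Problem

Let $N=2n$. Let $\mathsf{Enc}$ be an explicit binary linear code of length $n$ with constant rate and relative distance, such as a padded Justesen code. For $z\in\{0,1\}^n$, let $\mathsf{par}_\lambda(z)$ list the parities of $\lambda$ consecutive groups of $\lfloor n/\lambda\rfloor$ bits.

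The circuit $C$ computes the median $\theta$ of $Q_1,\dots,Q_n$, and sets $z_i=1$ exactly when $1.5\theta<Q_i<3\theta$. It accepts if the second half of $z$ is $\mathsf{Enc}(\phi)$ for a 3-CNF formula $\phi$, with some number $\lambda$ of variables, and $\mathsf{par}_\lambda$ of the first half satisfies $\phi$. Linear algebra over $\mathbb F_2$ is in $\mathsf{NC}$, so $C$ is too.

For a vector $X$ of $n$ nonnegative integer *types*, let $x=(X,\mathsf{Enc}(\phi))$. Let $D[X,\phi]$ give element $i$ probability proportional to $2^{x_i}$. Write $\mathsf{par}(X)$ for $\mathsf{par}_\lambda$ of the indicator vector of type 1. Call $X$ *typical* if at least 90% of its entries are 0 and $\sum_i2^{X_i}\le4n$.

**Claim 7.1.** *For a small enough constant $\rho$ and typical $X$, the distribution $D[X,\phi]$ is a YES instance if $\mathsf{par}(X)$ satisfies $\phi$, and a NO instance if $\phi$ is unsatisfiable.*

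*Proof.* Every probability is at least $1/(3N)$. So a vector $Q$ as in the YES condition has relative error at most $4\rho$ in every entry, and $z$ is the indicator of $\{i:x_i=1\}$.

If $\|Q-D\|_1\le\rho$, then at most $300\rho N$ entries have relative error above 1%. So $\theta$ is within 1% of the probability of a type-0 element, and $z$ is correct on all other entries. The only codeword that its second half can equal is then $\mathsf{Enc}(\phi)$. ∎

Suppose that a protocol contradicting Theorem 1.2 exists. After increasing them slightly, we may take $a,b$ rational. Fix a rational $\eta>0$ with $a+\eta<1$, $b+\eta<1$ and $2a+3b+4\eta<4$. Given $\lambda$, choose an even $N$ with $\lambda=\Theta(N^{b+\eta})$.

Let $\mu$ be a power of two in $[2N^{a-1},4N^{a-1})$, and give type $j$ the *rate* $r_j=2^j\mu$. Let $J=\Theta(\log N)$ be the largest index with $r_J\le N^{-\eta}$. Put $T=\lceil2/\eta\rceil$ and $\delta=\lambda\lceil\log N\rceil^3/N$, so that $J\delta=o(1)$. Implicit constants may depend on $T$.

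**Construction 7.2 (Pretended and true types).** The pairs $(X_i,X'_i)$, for $i\in[n]$, are i.i.d. The *pretended type* $X_i$ equals $j$ with probability $\pi_j=2^{-j}/J$ for $1\le j\le J$, and equals 0 otherwise. We also write $\pi_0=1/J$, so $\Pr[X_i=j]\ge\pi_j=\mu/(Jr_j)$ for all $j$. The *true type* $X_i'$ equals $X_i$, except for two kinds of moves.

1. Type 1 becomes type 0 with probability $2\delta/3$, and type 2 with probability $\delta/3$. This preserves the expected rate. It changes the $t$-th moment of the rate by an amount $m_t$, where $m_0=m_1=0$ and $|m_t|=O(\delta\mu^t)$.
2. Let $\zeta$ be the signed measure on the top $T$ types with $\sum_j\zeta_jr_j^t=-m_t$ for $0\le t<T$. Move probability mass from the negative part of $\zeta$ to its positive part.

Dividing the $t$-th equation by $r_J^t$ gives a fixed invertible Vandermonde system. Hence $\|\zeta\|_1=O(\delta\mu^2/r_J^2)=o(\pi_J)$, and the second move is well defined. The rates of $X_i$ and $X_i'$ have the same moments of every order below $T$.

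Both $2^{X_i}$ and $2^{X'_i}$ have mean at most 2 and variance at most $2^{J+1}=o(n)$. Each type is nonzero with probability $o(1)$. So $X$ and $X'$ are typical w.h.p.

**Lemma 7.3.** *Given $(X,X')$, draw independent counts $Z_i\sim\mathrm{Poi}(r_{X_i})$ and $Z'_i\sim\mathrm{Poi}(r_{X'_i})$. For every function $\tau$ with at most $2\lambda$ output bits, the total variation distance between $(\tau(X),Z)$ and $(\tau(X),Z')$ is $o(1)$.*

### 7.2 Proof of Lemma 7.3

We pass from one experiment to the other by small steps that preserve both marginals. Write $\mathbf 1_x$ for the point mass at $x$.

**Claim 7.4.** *Let $P_0,P_1$ be distributions on pairs, with*
$$P_1-P_0=f\cdot(\mathbf 1_x-\mathbf 1_{x'})\otimes(\mathbf 1_z-\mathbf 1_{z'}).$$
*Suppose that $P_0(x,z),P_0(x',z)\ge\alpha$ and $P_0(x,z'),P_0(x',z')\ge\beta$, where $|f|\le\alpha\le\beta$. For every $K$-bit function $\tau$, the laws of $(\tau(X),Z)$ under $P_0^{\otimes n}$ and $P_1^{\otimes n}$ are within distance $|f|\sqrt{K/(\alpha\beta)}$.*

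*Proof.* Write $P_\iota=R+2(\alpha+\beta)S_\iota$ for $\iota=0,1$. Here $R\ge0$ is common to both, and $2(\alpha+\beta)S_0$ puts masses $\alpha,\alpha,\beta,\beta$ on the four pairs above. Condition on which coordinates are drawn from $R$ and on their values. This information has the same law in both experiments, so we may assume that all coordinates come from $S_\iota$.

The distribution $S_0$ is the product of the marginals of $S_1$. So the relative entropy between the two laws is the mutual information $I(\tau;Z)$ under $S_1$, which we measure in nats.

Under $S_1$, the variable $X_i$ is uniform on $\{x,x'\}$. Changing its law to $(\frac12+t,\frac12-t)$ costs relative entropy at least $2t^2$. It changes $\Pr[Z_i=z]$ from $\alpha/(\alpha+\beta)$ to $(\alpha+2tf)/(\alpha+\beta)$. This change has $\chi^2$-divergence, and hence relative entropy, at most $4t^2f^2/(\alpha\beta)$. Thus $I(A;Z_i)\le\vartheta I(A;X_i)$ for every Markov chain $A-X_i-Z_i$, where $\vartheta=2f^2/(\alpha\beta)$. By independence and data processing,
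$$I(\tau;Z)=\sum_iI(\tau,Z_{<i};Z_i)\le\vartheta\sum_iI(\tau,Z_{<i};X_i)\le\vartheta\sum_iI(\tau,X_{<i};X_i)=\vartheta I(\tau;X)\le\vartheta K.$$
Apply Pinsker's inequality. ∎

*Proof of Lemma 7.3.* Let $P$ and $P'$ be the laws of $(X_i,Z_i)$ and $(X_i,Z'_i)$. For $1\le z<T$, define
$$f_{j,z}=\sum_{j'\le j}(P'-P)(j',z).$$
The first move contributes $O(\delta\mu^{\max\{z,2\}})$ to this sum; for $z=1$ this uses that the move preserves the expected rate. The second move contributes only when $j>J-T$, in which case $r_j=\Theta(r_J)$, and it contributes $O(\delta\mu^2r_J^{z-2})$. Using $\mu\le r_j\le1$ and $\pi_j=\mu/(Jr_j)$, we obtain in all cases
$$|f_{j,z}|=O(\delta\mu^2r_j^{z-2})=o(\pi_jr_j^z),\tag{3}$$
$$|f_{j,z}|=O(\delta\mu^2r_j^{z/2-1}r_J^{-1/2})=O(J\delta\mu r_J^{-1/2})\cdot\pi_jr_j^{z/2}.\tag{4}$$

Expand $e^{-r}r^z/z!$ as a power series in $r$. Since the moments of order below $T$ match, $|f_{J,z}|=O(r_J^T)=O(N^{-2})$. Counts of at least $T$ also have probability $O(N^{-2})$. As $P$ and $P'$ have the same first marginal, telescoping shows that $P'$ is within $O(N^{-2})$ of
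$$P''=P+\sum_{j<J}\sum_{z=1}^{T-1}f_{j,z}\,(\mathbf 1_j-\mathbf 1_{j+1})\otimes(\mathbf 1_z-\mathbf 1_0).$$
The $n$-fold products of $P'$ and $P''$ are therefore within $O(1/N)$.

Add these $O(J)$ terms to $P$ one at a time. By (3), every entry stays within a factor $1\pm o(1)$ of its value under $P$. So Claim 7.4 applies to the term $(j,z)$ with $\alpha=\Theta(\pi_jr_j^z)$ and $\beta=\Theta(\pi_j)$. By (4), the distances sum to $O(J^2\sqrt\lambda\,\delta\mu r_J^{-1/2})$. The square of this quantity is
$$N^{2a+3b+4\eta-4}\,\mathsf{polylog}(N)=o(1).\qquad∎$$

### 7.3 Proof of Theorem 1.2

Let $\mathsf{val}(D)$ be the maximum acceptance probability on $D$ over all provers. For $v\in\{0,1\}^\lambda$, let $\phi_v$ be $\phi$ with the variables indicated by $v$ negated. Consider
$$V=\mathbb E\bigl[\mathsf{val}(D[X',\phi_v])\bigr],\qquad\text{where } v\text{ is uniform and independent of }X'.$$

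We can estimate $V$ within $0.1$ in randomized time $2^{O(N^b)}=2^{o(\lambda)}$. Sample $X'$ and $v$. For each of the at most $2^{N^b}$ transcripts, estimate the acceptance probability by running the verifier's decision on $\mathsf{poly}(N)$ fresh sample sets. Since the coins are public, $\mathsf{val}$ is obtained from these numbers by alternately averaging and maximizing, which does not increase the error. Repeat a constant number of times and average.

If $\phi$ is unsatisfiable, Claim 7.1 gives $V\le1/3+o(1)$. Suppose now that $\omega$ satisfies $\phi$. We show that $V\ge2/3-o(1)$. Draw $(X,X')$ and set $v=\mathsf{par}(X)\oplus\omega$.

First, this changes the joint law of $(X',v)$ by only $o(1)$. Given $X'$, the $X_i$ are independent, and $\Pr[X_i=1\mid X_i'=0]\in[\delta/(3J),1/2]$. W.h.p. at least half of each group has $X_i'=0$. The $\lambda$ parities are then independent, and each has bias at most
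$$\exp\bigl(-\delta\lfloor n/\lambda\rfloor/(3J)\bigr)=\exp(-\Omega(\log^2N)).$$

Second, $D[X,\phi_v]$ is a YES instance w.h.p. Let the prover follow an optimal deterministic strategy for that instance. For any fixed verifier messages, the string $v$ together with the prover's messages is a function $\tau(X)$ of at most $2\lambda$ bits.

From $\tau(X)$ and $Z$ we can simulate the verifier's decision on $D[X,\phi_v]$. Use $v$ to generate Poisson counts for the second half of the domain, put all counted elements in random order, and hand the verifier as many as it requests. The total rate is at least $N\mu\ge2N^a$, so w.h.p. there are enough, and they are i.i.d. samples. The same procedure applied to $\tau(X)$ and $Z'$ simulates the decision on $D[X',\phi_v]$.

By Lemma 7.3, averaged over the verifier's messages, this prover is accepted on $D[X',\phi_v]$ with probability at least $2/3-o(1)$. Hence $V\ge2/3-o(1)$. Estimating $V$ therefore decides satisfiability in time $2^{o(\lambda)}$, a contradiction. ∎

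## A Nested Polar Codes

We prove Lemma 5.2 using random kernels, in the manner of [FHMV17, GRY20, WD21]. Fix $\alpha=\min\{\eta,1\}/13$. Let $\varphi(h)=\min\{h,1-h\}^\alpha$, and let $H_2$ denote binary entropy.

### A.1 One Polarization Step

Let $(X_i,T_i)_{i\in[\ell]}$ be i.i.d., where $X_i$ is a bit and $H(X_i\mid T_i)=h$. For a uniformly random invertible matrix $M\in\mathbb F_2^{\ell\times\ell}$, set $U=MX$ and $h_i=H(U_i\mid U_{<i},T)$. The $h_i$ depend on $M$, and $\sum_ih_i=\ell h$.

**Claim A.1.** *If $\ell$ is large enough in terms of $\alpha$ alone, then $\mathbb E_M\sum_i\varphi(h_i)\le\ell^{1/2+5\alpha}\varphi(h)$.*

*Proof.* Let $x=\min\{h,1-h\}$. Asymptotics in this proof are in $\ell$, uniformly over the source.

*Case 1: $x\ge\ell^{-3}$.* Let $\Gamma=\ell^{1/2+\alpha}$. The variable $-\log\Pr[X_i\mid T_i]$ has mean $h$ and exceeds any $t$ with probability at most $2^{1-t}$. So each of its moments is bounded independently of the source. By the moment inequality for independent sums, $-\log\Pr[X\mid T]$ is within $\Gamma$ of $\ell h$ except with probability $\ell^{-\omega(1)}$.

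The first $i$ rows of $M$ form a universal hash function. Suppose that $i>\ell h+2\Gamma+1$. At most $2^{\ell h+\Gamma}$ vectors have conditional probability at least $2^{-\ell h-\Gamma}$. So $(U_{<i},T)$ determines $X$ except with probability $\ell^{-\omega(1)}+2^{-\Gamma}$, and Fano's inequality gives $\mathbb Eh_i=\ell^{-\omega(1)}$.

Suppose that $i\le\ell h-2\Gamma$. By the leftover hash lemma, $U_{\le i}$ is $\ell^{-\omega(1)}$-close to uniform given $(M,T)$. So $\mathbb E[1-h_i]=\ell^{-\omega(1)}$.

By Jensen's inequality, these two ranges of $i$ contribute $o(1)$ in total. At most $4\Gamma+2$ indices remain, so the sum is at most $\ell^{1/2+2\alpha}$. This suffices because $\varphi(h)\ge\ell^{-3\alpha}$.

*Case 2: $x<\ell^{-3}$.* The identity $\sum_ih_i=\ell h$ implies that $\min\{h_i,1-h_i\}\le\ell x$ for every $M$ and $i$.

Let $r=\lceil\sqrt\ell\rceil$ and $t=3+\lceil1/\alpha\rceil$. Call $M$ *good* if neither the kernel of its first $r$ rows nor the span of its first $\ell-r$ rows contains a nonzero vector of weight at most $2t$. Each of these is a uniformly random subspace of codimension $r$. So $M$ is bad with probability at most $2(\ell+1)^{2t}2^{-r}\le1/\ell$.

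Let $M$ be good and let $r<i\le\ell-r$.

- If $x=h$, the best guess for $X_j$ from $T_j$ errs with probability at most $x$. The bits $U_{\le r}$ correct any $t$ errors. Hence $h_i\le H_2((\ell x)^t)\le2(\ell x)^{t/2}$.
- If $x=1-h$, Pinsker's inequality shows that $\beta_j=\mathbb E[(-1)^{X_j}\mid T_j]$ has $\mathbb E\beta_j^2\le2x$. By Parseval's identity, the expected $\chi^2$-divergence from uniform of $U_{\le\ell-r}$ given $T$ is at most $\sum_{w>2t}(2\ell x)^w\le(2\ell x)^{2t}$. Hence $1-h_i\le2(2\ell x)^{2t}\le2(\ell x)^{t/2}$.

Since $\ell x\le x^{2/3}$, in both cases $\varphi(h_i)\le2x^{\alpha t/3}\le2\varphi(h)/\ell$. Adding the other $2r$ indices and the bad matrices, the expected sum is at most $(2+2r\ell^\alpha+\ell^\alpha)\varphi(h)$, as required. ∎

### A.2 Proof of Lemma 5.2

Fix a power of two $\ell$ satisfying Claim A.1. We may assume that $\nu$ is rational, since the slack below absorbs a sufficiently small inverse-polynomial perturbation.

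**The codes.** Take $m$ complete $\ell$-ary trees of depth $L$, and order the nodes at each depth lexicographically. Place an invertible matrix $M_v$ at each internal node $v$. We define bijections $\Phi_j$ from $\mathbb Z_q^{\ell^j}$ to bit vectors indexed by the depth-$j$ nodes. The map $\Phi_0$ is binary expansion. The bits of $\Phi_{j+1}(x^1,\dots,x^\ell)$ at the children of $v$ are
$$M_v\cdot\bigl(\Phi_j(x^1)_v,\dots,\Phi_j(x^\ell)_v\bigr).$$
Both $\Phi_j$ and its inverse take time $\widetilde O(\ell^j)$.

A code consists of these matrices, a set $F$ of leaves, and values $f\in\{0,1\}^F$. Let $F_j$ be the set of depth-$j$ nodes all of whose leaves lie in $F$, and put $r_j=|F_j|$. Let $x^0$ be the preimage under $\Phi_L$ of $f$ extended by zeros. For a level-$j$ block $B$, define
$$K_B=\{x:\ \Phi_j(x)\text{ agrees with }\Phi_j(x^0_B)\text{ on }F_j\}.$$
This set has density $2^{-r_j}$, and the stated time bounds hold.

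The bits of $\Phi_L(X)$ below a depth-$j$ node $v$ are an invertible function of $(\Phi_j(X_B)_v)_B$, where $B$ ranges over the level-$j$ blocks. So if $\Phi_L(X)$ agrees with $f$ on $F$, then $X_B\in K_B$ for every $B$.

**Polarization.** Let $T$ be uniform, and let $X=T+E$ with the $E_i\sim\nu$ independent. For a depth-$j$ node $v$ and vectors of length $\ell^j$, let
$$h_v=H\bigl(\Phi_j(X)_v\mid\Phi_j(X)_{<v},T\bigr).$$
By the chain rule, the $h_v$ at depth $j$ sum to $H\ell^j$. Since the matrices are invertible, the entropies at the children of $v$ are those of Section A.1, for the source $\Phi_j(X)_v$ with side information $(\Phi_j(X)_{<v},T)$. This source does not depend on $M_v$.

The algorithm $\mathsf{Gen}$ chooses the matrices independently and uniformly. By Claim A.1 and induction, the expected sum of $\varphi(h_v)$ at depth $j$ is at most $m\ell^{j(1/2+5\alpha)}$. Let $\epsilon=N^{-6}$. By Markov's inequality, w.h.p. at every depth $j$ at most $N^{12\alpha}\ell^{j/2}$ nodes have $\epsilon<h_v<1-\epsilon$. The number of depth-$j$ nodes with $h_v\ge1-\epsilon$ is then at least
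$$H\ell^j-N^{12\alpha}\ell^{j/2}-\epsilon m\ell^j\ \ge\ H\ell^j-\tfrac14N^\eta\ell^{j/2}.\tag{5}$$

The conditional law of the bit at a child of $v$ is computed from the $\ell$ conditional laws at $v$ by summing over $2^\ell$ vectors. Recursively, these laws can be computed exactly in polynomial time. So $\mathsf{Gen}$ can estimate all the $h_v$ within $\epsilon$ w.h.p., by simulating $(X,T)$ and averaging the entropies of these laws.

It marks each node whose estimate is at least $1-2\epsilon$. It lets $F$ be the set of leaves at or below marked nodes, and chooses $f$ uniformly. Condition on the event that (5) holds and that the estimates are accurate. This event is independent of $f$. Every node counted in (5) is marked, which proves Item 1. Every marked node has $1-h_v\le3\epsilon$, and the entropy at a node is the average of the entropies at its leaves. Hence $\sum_{v\in F}(1-h_v)\le3\epsilon mk$.

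**Rounding.** Given $T$, the algorithm $\mathsf{Round}$ sets the leaf bits $U_v$ in order. For $v\in F$ it sets $U_v=f_v$. For other $v$ it samples $U_v$ from the conditional law of $\Phi_L(X)_v$ given the earlier bits and $T$, choosing arbitrarily if the conditioning has probability zero. It outputs $\Phi_L^{-1}(U)$, whose restriction to every block $B$ lies in $K_B$.

Since $f$ is uniform and independent of $T$, the chain rule shows that the relative entropy of the law of $(\Phi_L(X),T)$ with respect to the law of $(U,T)$ equals $\sum_{v\in F}(1-h_v)$. By Pinsker's inequality, their total variation distance is at most $\sqrt{3\epsilon mk}=o(N^{-2})$. As $X-T\sim\nu^{\otimes k}$, Item 2 follows. ∎
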